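# A Sharp Threshold of n Auxiliary Variables for Smooth Merit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The merit function $g^p_{FB}$ of Kanzow, Yamashita and Fukushima for the nonlinear complementarity problem in $\mathbb R^n$ is of class $C^k$ when $p>k$, but near a nondegenerate solution it grows only like the $p$th power of the distance. We show that, in the semialgebraic setting, exactly $n$ auxiliary variables are needed to avoid this loss. We consider merit functions $G(x,F(x),z)$, where $G$ is independent of $F$ and coercive in $z\in\mathbb R^m$. Suppose that $m<n$, that $G$ is semialgebraic and $C^k$ with $k\ge2$, that there are no spurious stationary points for monotone affine $F$, and that the level sets are bounded for $F(x)=x+q$. Then, for every $P$-matrix $M$, the local error bound of order $k$ for $F(x)=Mx+q$ fails on a nonempty open set of vectors $q$. For $C^2$ functions with $m<n$, semialgebraic or not, the absence of spurious local minimizers already forces a singular Hessian at some minimizer over every solution. For $m=n$, we construct a $C^\infty$ function, and semialgebraic $C^k$ variants, which keep the stationarity and level set properties and have quadratic growth on all $P$-matrix problems.

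**Key words:** Nonlinear complementarity problem, merit function, auxiliary variables, error bound, stationary point, Euler characteristic.

# 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ such that $(x,F(x))$ lies in
$$\Gamma:=\{(x,y)\in\mathbb R^n_+\times\mathbb R^n_+\mid\langle x,y\rangle=0\}.$$
When $F(x)=Mx+q$, we denote the problem by LCP$(M,q)$ [1]. A common approach is to minimize, without constraints, a fixed function of $x$ and $F(x)$. The following definition covers such reformulations and also admits additional variables.

**Definition 1.1** *A continuous function $G:\mathbb R^{2n}\times\mathbb R^m\to[0,\infty)$ is called a kernel with $m$ auxiliary variables if $G(w,z)\to\infty$ as $\|z\|\to\infty$, uniformly for bounded $w=(x,y)$, and if*
$$V(w):=\min_zG(w,z)$$
*vanishes exactly on $\Gamma$. The associated merit function is $g(x,z):=G(x,F(x),z)$.*

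The case $m=0$ is allowed, and $G$ need not be a sum of component functions. A stationary point or local minimizer of $g$ is *spurious* if $g$ is positive there. We say that $g$ gives a *local error bound of order $p$* at a solution $x^*$ if, for some $\tau>0$,
$$\|x-x^*\|^p\le\tau g(x,z)\quad\text{for all $x$ near $x^*$ and all $z$}.$$
A smaller order gives a stronger bound. Let $\phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function [2].

**Example 1.1** The following are kernels with $m=0$.

**(i)** $\sum_i\phi_{FB}(x_i,y_i)^2$.

**(ii)** $\sum_i\big([x_iy_i]_+^p+[\phi_{FB}(x_i,y_i)]_+^p\big)$, where $p>1$.

**(iii)** $\sum_i\big((x_iy_i)^2+[-x_i]_+^{k+1}+[-y_i]_+^{k+1}\big)$.

Kernel (i) gives no spurious stationary points for $P_0$-functions [3] and gives error bounds of order two for $P$-matrix problems, but it is not $C^2$. Kernel (iii), of a type considered in [4], is $C^k$ and has quadratic growth at nondegenerate solutions of such problems, but it admits spurious stationary points.

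Kernel (ii) defines the function $g^p_{FB}$ of Kanzow, Yamashita and Fukushima [5], who built on work of Luo and Tseng [6]. They proved that it has no spurious stationary points for $P_0$-functions, that its level sets are bounded for strictly feasible monotone problems, and that it gives a global error bound for uniform $P$-functions. It is $C^k$ for $p>k$, so it can be made as smooth as desired. However, its order at nondegenerate solutions is $p$, so each extra derivative weakens the error bound.

We ask whether a different kernel can avoid this loss. The properties to be retained are weak forms of those in [5].

**(A.1)** For every positive definite $M$ and every $q$, the merit function of LCP$(M,q)$ has no spurious local minimizer.

**(A.2)** $G$ is $C^1$ and, for every positive semidefinite $M$ and every $q$, the merit function of LCP$(M,q)$ has no spurious stationary point.

**(A.3)** For every $q$, the merit function of LCP$(I,q)$ has bounded level sets.

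Matrices need not be symmetric. Clearly (A.2) implies (A.1).

Fix an integer $k\ge2$. Call $p$ *attainable* if some semialgebraic $C^k$ kernel with $m$ auxiliary variables satisfies (A.2) and (A.3) and gives a local error bound of order $p$ at every nondegenerate solution of every $P$-matrix LCP. Our main conclusion is
$$p\text{ is attainable}\iff\begin{cases}p>k&\text{if }m<n,\\ p\ge2&\text{if }m\ge n.\end{cases}\tag{1}$$
Thus the family $g^p_{FB}$ is optimal in this class, even against nondecomposable kernels with $n-1$ auxiliary variables. One more variable removes the loss entirely.

It is well known that smooth equation reformulations are singular at *degenerate* solutions [7]. The obstruction studied here occurs at *nondegenerate* solutions, and Example 1.1(iii) shows that smoothness alone does not cause it. Smooth liftings of $\Gamma$ with $n$ additional variables are due to Stein [8], see also [9], and our construction starts from his. Levin, Kileel and Boumal [10, Theorem 2.4] showed that no smooth parametrization of a set with a nonlinear tangent cone preserves stationarity for all objective functions. Their result concerns minimization over the lifted set and does not depend on the number of variables. We know of no published lower bound on the number of auxiliary variables of a merit function.

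Section 2 shows that growth at a nondegenerate point of $\Gamma$ propagates to the origin. Section 3 deduces the lower bound for quadratic growth, without semialgebraicity. Section 4 treats all orders by a divisibility argument for Euler characteristics. Section 5 gives the construction for $m=n$ and completes the proof of (1). Section 6 contains final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[t]_+=\max\{0,t\}$, $F'(x)$ is the Jacobian of $F$, and $G_x,G_y,G_z$ are partial gradients. We put $r(x,y):=\|\min\{x,y\}\|$, with the minimum taken componentwise, and $Z(w):=\{z\mid G(w,z)=0\}$. The function $V$ is continuous and the sets $Z(w)$ are compact. A point $(x,y)\in\Gamma$ is *nondegenerate* if $x+y>0$.

A $P$-matrix ($P_0$-matrix) has positive (nonnegative) principal minors. A mapping $F$ is a uniform $P$-function if $\max_i(x_i-x_i')(F_i(x)-F_i(x'))\ge\mu\|x-x'\|^2$ for some $\mu>0$ and all $x,x'$. For a $P$-matrix $M$, the map $(x,y)\mapsto y-Mx$ is a homeomorphism from $\Gamma$ onto the space of vectors $q$ [1]. Moreover, the solution $x^*$ of LCP$(M,q)$ satisfies [11]
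$$\|x-x^*\|\le C_M\,r(x,Mx+q)\quad\text{for all }x.\tag{2}$$

# 2. Propagation of growth

This section uses only the continuity of $G$. We begin with a minimum principle.

**Lemma 2.1** *Let (A.1) hold. Let $\Lambda\subset\mathbb R^{2n}$ be an $n$-dimensional subspace such that $\langle\xi,\eta\rangle\ge0$ for all $(\xi,\eta)\in\Lambda$. Let $D$ be an $n$-dimensional compact convex subset of $w+\Lambda$ that does not meet $\Gamma$. Then the minimum of $V$ over $D$ is attained on the relative boundary of $D$.*

**Proof.** For $\varepsilon>0$, let $J_\varepsilon(\xi,\eta)=(\xi+\varepsilon\eta,\eta+\varepsilon\xi)$. On $\Lambda$ we have
$$\langle\xi+\varepsilon\eta,\eta+\varepsilon\xi\rangle\ge\varepsilon(\|\xi\|^2+\|\eta\|^2).$$
Hence $J_\varepsilon\Lambda$ is the graph of a positive definite matrix $M$, and $D_\varepsilon:=w+J_\varepsilon(D-w)$ lies in the graph of a map $x\mapsto Mx+q$. For small $\varepsilon$, $V$ is positive on $D_\varepsilon$.

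A minimizer of $V$ in the relative interior of $D_\varepsilon$, together with a $z$ attaining the minimum that defines $V$, would give a spurious local minimizer. So the minimum over $D_\varepsilon$ is attained on the relative boundary. Now let $\varepsilon\to0$. □

**Definition 2.1** *A nondegenerate point $w^0\in\Gamma$ is a growth point of order $p$ if $V\ge c\,r^p$ in a neighborhood of $w^0$ for some $c>0$.*

Growth points of a given order form a relatively open subset of $\Gamma$. Each of them forces a one-sided estimate at the origin.

**Lemma 2.2** *Let (A.1) hold and let $(x^0,y^0)$ be a growth point of order $p$. Then there is a $c>0$ such that*
$$V(x,y)\ge c\,[\langle x-x^0,y-y^0\rangle]_+^p\quad\text{for all $(x,y)$ near $(0,0)$}.\tag{3}$$

**Proof.** Exchanging a coordinate $x_i$ with $y_i$ preserves $\Gamma$, $r$, the form $\langle x,y\rangle$ and the conclusion of Lemma 2.1. We may therefore assume $x^0>0$ and $y^0=0$. Choose $\theta,c_0>0$ such that $V(x^0,y')\ge c_0\|y'\|^p$ for $\|y'\|\le2\theta$.

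Let $(x,y)$ be so small that $d:=x^0-x>0$ and $\|y\|\le\theta$. We may assume $\langle d,y\rangle<0$, since otherwise (3) is trivial. Put
$$D:=\{(x+td,\ y+\eta)\mid |t|\le1,\ \eta\perp d,\ \|\eta\|\le\theta\}.$$
Since $\langle d,y+\eta\rangle<0$, the set $D$ does not meet $\Gamma$. Thus Lemma 2.1 applies with $\Lambda=\mathbb Rd\times d^\perp$.

Consider the part of the boundary where $t=-1$ or $\|\eta\|=\theta$. For $(x,y)=(0,0)$ this is a compact set disjoint from $\Gamma$, because neither $-x^0$ nor a nonzero vector orthogonal to $x^0$ is nonnegative. Hence there is a $\gamma>0$ such that, for all small $(x,y)$, we have $V\ge\gamma$ on this part while $V(x,y)<\gamma$.

The minimum over $D$ is therefore attained where $t=1$. For some admissible $\eta$, this gives
$$V(x,y)\ge V(x^0,y+\eta)\ge c_0\|y+\eta\|^p\ge c_0\,|\langle d,y\rangle|^p/\|d\|^p,$$
which proves (3). □

To relate growth points to error bounds, let $M$ be any $n\times n$ matrix. Let $\Gamma_p(M)$ be the set of $(x,y)\in\Gamma$ such that the merit function of LCP$(M,y-Mx)$ gives a local error bound of order $p$ at $x$. Recall that a set is *meager* if it is a countable union of nowhere dense sets.

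**Lemma 2.3** *If a relatively open set $U\subseteq\Gamma$ contains no growth point of order $p$, then $U\cap\Gamma_p(M)$ is meager in $\Gamma$ for every $M$.*

**Proof.** The set $\Gamma_p(M)$ is the union of the closed sets
$$E_j:=\{w\in\Gamma\mid \|h\|^p\le jV(w+(h,Mh))\text{ whenever }\|h\|\le1/j\},\quad j=1,2,\ldots$$
If the assertion fails, some $E_j$ contains a nonempty relatively open subset $W$ of $U$. Take a nondegenerate $w^0\in W$. Near $w^0$, the set $\Gamma$ coincides with an $n$-dimensional coordinate subspace $\Lambda$. Since $w^0\in E_j$, this subspace contains no nonzero vector $(h,Mh)$.

Thus every $w$ near $w^0$ can be written as $w'+(h,Mh)$ with $w'\in W$ and $h$ small. As $r$ is Lipschitz and $r(w')=0$, we obtain $r(w)^p\le C\|h\|^p\le CjV(w)$. So $w^0$ is a growth point, a contradiction. □

# 3. Quadratic growth and Hessians

In two cases, (3) leads to a contradiction without any algebraic assumption on $G$.

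**Theorem 3.1** *Let $G$ be a $C^k$ kernel satisfying (A.1). Suppose that either $m=0$ and $k\ge2$, or $m<n$ and $k=2$. Then there is no growth point of order $k$. Consequently, $\Gamma_k(M)$ is meager in $\Gamma$ for every matrix $M$.*

**Proof.** Suppose that a growth point exists. Since (3) is invariant under exchanges of $x_i$ and $y_i$, we may take this point to be $(x^0,0)$ with $x^0>0$.

Let $m=0$, and let $e_1$ be the first unit vector. The $C^k$ function $t\mapsto G(0,te_1)$ vanishes for $t\ge0$, so it is $o(|t|^k)$ as $t\to0$. By (3), it is at least $c|t|^k$ for small $t<0$. This is a contradiction.

Now let $m<n$ and $k=2$. By openness, there are growth points $(x^1,0),\ldots,(x^n,0)$ with $x^1,\ldots,x^n$ linearly independent. Put $H(y,z):=G(0,y,z)$. For small $y$, (3) gives
$$H(y,z)\ge c\,[-\langle x^j,y\rangle]_+^2,\qquad j=1,\ldots,n.$$
Let $z^0\in Z(0,0)$. Both $H$ and its gradient vanish at $(0,z^0)$. Since a quadratic form is even, it follows that
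$$\langle\eta,H_{yy}(0,z^0)\eta\rangle\ge2c\,\langle x^j,\eta\rangle^2\quad\text{for all $\eta$ and $j$}.$$
Hence $H_{yy}(0,z^0)$ is positive definite.

Every zero of $H$ satisfies $H_y=0$. By the implicit function theorem, the zeros near $(0,z^0)$ lie on a $C^1$ graph $y=Y(z)$. By coercivity and the compactness of $Z(0,0)$, finitely many such graphs contain all zeros with $y$ sufficiently small. Since $m<n$, their projections to the $y$-space have Lebesgue measure zero. But $H(y,\cdot)$ has a zero for every $y\ge0$, a contradiction.

The last assertion follows from Lemma 2.3. □

For Hessians, the conclusion holds at every solution.

**Corollary 3.1** *Let $G$ be a $C^2$ kernel with $m<n$ that satisfies (A.1). For every $C^2$ mapping $F$ and every solution $x^*$ of the NCP, there is a $z^*$ such that $g(x^*,z^*)=0$ and $\nabla^2g(x^*,z^*)$ is singular.*

**Proof.** Suppose not, and put $w^*=(x^*,F(x^*))$ and $M=F'(x^*)$. Since $\nabla G$ vanishes at zeros of $G$, the Hessian $\nabla^2G(w^*,z)$ is positive definite on the subspace $\{(h,Mh,\zeta)\mid h\in\mathbb R^n,\zeta\in\mathbb R^m\}$ for every $z\in Z(w^*)$. By continuity and coercivity, this also holds at every zero $(w,z)$ of $G$ with $w$ near $w^*$.

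Fix such a $w\in\Gamma$. The function $(h,z)\mapsto G(w+(h,Mh),z)$ is at least $c\|h\|^2$ near the compact set $\{0\}\times Z(w)$. It is bounded away from zero when $h$ is small and $z$ lies outside a neighborhood of $Z(w)$. Hence $w\in\Gamma_2(M)$. So $\Gamma_2(M)$ has nonempty relative interior, which contradicts Theorem 3.1 by Baire's theorem. □

# 4. Error bounds of higher order

For orders above two, the implicit function theorem no longer applies. We use instead the topology of the level sets, together with the fact that an open orthant cannot be described by few polynomial inequalities.

For the standard theory of semialgebraic sets we refer to [12]. We write $\chi_c$ for the Euler characteristic with compact supports, which is additive over semialgebraic partitions. A compact set is *acyclic* if it has the rational Čech cohomology of a point. A retract of an acyclic set is acyclic, and an acyclic semialgebraic set has $\chi_c=1$.

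A *sum of signs* is a function of the form $\sum_{j=1}^l\operatorname{sgn}f_j$ with polynomials $f_j$. Such functions form a ring. We use two published results.

**(R.1)** (Bröcker and Scheiderer; see [12, Section 6.5].) In a real algebraic set of dimension $m\ge1$, every set defined by finitely many simultaneous strict polynomial inequalities can be defined by $m$ such inequalities.

**(R.2)** (Parusiński and Szafraniec [13]; see also [14].) If $\pi:X\to\mathbb R^N$ is a proper regular map on a real algebraic set, then $u\mapsto\chi_c(\pi^{-1}(u))$ is a sum of signs.

For the projection of an algebraic subset of $\mathbb R^d\times\mathbb R^N$ to $\mathbb R^N$, properness may be dropped. Indeed, embed $\mathbb R^d$ in the sphere stereographically and add the pole to each fiber. This gives a proper algebraic family and increases $\chi_c$ by one.

**Lemma 4.1** *Let $\Sigma\subseteq\mathbb R^d$ be semialgebraic of dimension $m$, let $f_1,f_2$ be polynomials, and put*
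$$S_u:=\{(a,x)\in\Sigma\times\mathbb R^n\mid f_1(a,x,u)\ge0,\ f_2(a,x,u)\ge0\},\qquad u\in\mathbb R^N.$$
*Then $u\mapsto2^{m+2}\chi_c(S_u)$ is a sum of signs.*

**Proof.** The Zariski closure $X$ of $\Sigma$ has dimension $m$. If $m=0$, then $\Sigma=X$. Otherwise, by (R.1), $\Sigma$ is a finite disjoint union of subsets of $X$, each defined by one equation and $m$ strict inequalities. We have
$$\mathbf 1_{\{f=0\}}=1-\operatorname{sgn}f^2,\qquad 2\cdot\mathbf 1_{\{f>0\}}=\operatorname{sgn}f+\operatorname{sgn}f^2.$$
Hence $2^m\mathbf 1_\Sigma$ is a sum of signs on $X$, and $2^{m+2}\mathbf 1_{S_u}(a,x)$ is a sum of signs on $X\times\mathbb R^n\times\mathbb R^N$.

Integrate this function over $X\times\mathbb R^n$ with respect to $\chi_c$. A term $\operatorname{sgn}f$ contributes
$$\chi_c\big(\{(a,x,t)\in X\times\mathbb R^n\times\mathbb R\mid t^2=f(a,x,u)\}\big)-\chi_c(X\times\mathbb R^n),$$
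which is a sum of signs in $u$ by (R.2). □

The next statement is the usual deformation lemma.

**Lemma 4.2** *Let $C$ be $\mathbb R^N$ or a closed half-space, let $h\ge0$ be $C^1$, and let $c>0$. Let $L$ be a compact, relatively open subset of $\{u\in C\mid h(u)\le c\}$. Suppose that $h$ vanishes at every KKT point of $\min_Ch$ in $L$. Then $L$ deformation retracts onto $L\cap\{h\le c'\}$ for each $c'\in(0,c]$, and $L$ has the same Čech cohomology as $L\cap h^{-1}(0)$.*

**Proof.** At each point of $L\cap\{h\ge c'\}$ there is a descent direction, which can be taken to point strictly into $C$ at boundary points. A partition of unity gives a smooth vector field with these properties. Its flow remains in $L$ and decreases $h$ at a uniform rate until the level $c'$ is reached. This gives the retraction. The last assertion follows from the continuity of Čech cohomology under decreasing intersections of compact sets. □

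**Lemma 4.3** *Let $G$ be a semialgebraic kernel satisfying (A.2) and (A.3). Let $y>0$, $s>0$ and $k\ge1$.*

**(a)** *The set $Z(0,y)$ is acyclic.*

**(b)** *For all sufficiently small $\rho>0$, the problem*
$$\min_{x,z}\ G(\rho x,\rho y,z)\quad\text{subject to}\quad\langle x,y\rangle\le s$$
*has no KKT point with value in $(0,\rho^k]$.*

**Proof.** **(a)** The merit function of LCP$(I,y)$ has compact level sets and no spurious stationary points, and its zero set is $\{0\}\times Z(0,y)$. A level set at a positive level lies in a ball, which in turn lies in a larger level set. By Lemma 4.2, the first level set is a retract of the larger one, and hence of the ball. So it is acyclic, and by Lemma 4.2 so is the zero set.

**(b)** We first note that
$$G>0,\ G_z=0\quad\Longrightarrow\quad G_x\ne0,\ \ \langle G_x,G_y\rangle\ge0.\tag{4}$$
Indeed, if $G_x=0$, take $M=0$. If $\langle G_x,G_y\rangle<0$, take $M=-G_xG_x^T/\langle G_x,G_y\rangle$. In either case $M$ is positive semidefinite and $G_x+M^TG_y=0$, so a suitable $q$ violates (A.2).

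Suppose that (b) fails. By semialgebraic choice, there is a $C^1$ curve $(x(\rho),z(\rho))$ of KKT points on some interval $(0,\rho_0)$, with values $\gamma(\rho)\in(0,\rho^k]$. Along it, $G_z=0$ and $G_x=-\lambda y$ with $\lambda\ge0$. By (4), $\lambda>0$ and $\langle G_y,y\rangle\le0$. The constraint is therefore active, so $\langle\rho x(\rho),y\rangle=\rho s$. Differentiation gives
$$\gamma'(\rho)=-\lambda s+\langle G_y,y\rangle<0.$$
This is impossible, since $\gamma$ is positive and tends to zero as $\rho\downarrow0$. □

We can now prove the main lower bound.

**Theorem 4.1** *Let $k\ge2$ and $m<n$. Let $G$ be a semialgebraic $C^k$ kernel satisfying (A.2) and (A.3). Then the growth points of order $k$ are not dense in $\Gamma$. Moreover, for every $P$-matrix $M$ there is a nonempty open set of vectors $q$ such that the solution of LCP$(M,q)$ is nondegenerate and $g$ gives no local error bound of order $k$ there.*

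**Proof.** Suppose that the growth points of order $k$ are dense. We shall show that $m\ge n$.

*Step 1: A polynomial model.* Choose a closed ball $B\subseteq\mathbb R^m$ such that $G(w,z)>1$ whenever $\|w\|\le1$ and $z\notin\operatorname{int}B$. Let
$$T(w,z)=\sum_{|\beta|\le k}a_\beta(z)w^\beta$$
be the Taylor polynomial of $G(\cdot,z)$ at $w=0$. Its coefficients are continuous and semialgebraic. Uniformly for $z\in B$,
$$G(w,z)-T(w,z)=o(\|w\|^k)\ \text{ as }w\to0,\qquad T(w,z)\ge-C\|w\|^k\ \text{ for all }w.\tag{5}$$
The second estimate follows from $G\ge0$ when $\|w\|\le1$, and from the degree of $T$ when $\|w\|\ge1$.

For parameters $y\in\mathbb R^n$, $s,\theta\in\mathbb R$ and $\varepsilon,\rho>0$, define
$$\begin{aligned}
D&:=\{(x,z)\in\mathbb R^n\times B\mid\langle x,y\rangle\le s\},\\
G_\rho(x,z)&:=\rho^{-k}G(\rho x,\rho y,z),\\
P(x,z)&:=\rho^{-k}T(\rho x,\rho y,z)+\varepsilon\|x\|^{2k},\\
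S(\theta)&:=\{(x,z)\in D\mid P(x,z)\le\theta\}.
\end{aligned}$$
The graph $\Sigma$ of $z\mapsto(a_\beta(z))_\beta$ over $B$ has dimension $m$. The inequalities $\langle x,y\rangle\le s$ and $\rho^kP\le\rho^k\theta$ are polynomial in $x$, the coefficients $a_\beta$ and the parameters. By Lemma 4.1, there are nonzero polynomials $f_j$ such that
$$2^{m+2}\chi_c(S(\theta))=\sum_{j=1}^l\operatorname{sgn}f_j(y,s,\theta,\varepsilon,\rho).\tag{6}$$

We say that a statement holds *eventually* if it holds when $\delta$, then $\varepsilon$, and then $\rho$ are chosen positive and sufficiently small. We claim that, for each fixed $(y,s)$ with no zero coordinate, eventually
$$\chi_c(S(-\delta))=0,\qquad\chi_c(S(\delta))=\begin{cases}1&\text{if }y>0\text{ and }s>0,\\0&\text{otherwise}.\end{cases}\tag{7}$$

*Step 2: The empty cases.* By (5), points of $S(1)$ satisfy $\varepsilon\|x\|^{2k}\le1+C\|(x,y)\|^k$. Thus $S(1)$ is bounded independently of $\rho$. It follows that $(\rho x,\rho y)\to0$ uniformly on $S(1)$ as $\rho\to0$, and that eventually
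$$G_\rho\le P+\delta/2\quad\text{on }S(1).\tag{8}$$
Since $G_\rho\ge0$, the set $S(-\delta)$ is eventually empty.

Suppose that $y$ has a negative coordinate. By density, there is a growth point $(x^0,0)$ with $\langle x^0,y\rangle<0$. Lemma 2.2 then gives $G_\rho(x,z)\ge c>0$ whenever $(\rho x,\rho y)$ lies in a fixed neighborhood of the origin. By (8), $S(\delta)$ is eventually empty.

Suppose next that $y>0$. Choose finitely many growth points $(0,y^i)$ such that the convex hull of the $y^i$ contains a ball of some radius $2\kappa>0$ about $y$. Then
$$\max_i\langle-x,y^i\rangle\ge2\kappa\|x\|-\langle x,y\rangle.$$
If $\rho\|y\|\le\kappa$ and $(\rho x,\rho y)$ lies in a fixed neighborhood of the origin, Lemma 2.2 yields
$$G_\rho(x,z)\ge c\,[\kappa\|x\|-s]_+^k\quad\text{for }(x,z)\in D.\tag{9}$$
Here $c$ and $\kappa$ do not depend on $\delta,\varepsilon,\rho$. For $s<0$, (8) and (9) again show that $S(\delta)$ is eventually empty.

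*Step 3: The case $y>0$, $s>0$.* Put $R:=2s/\kappa$ and
$$L:=\{(x,z)\in D\mid\|x\|\le R,\ G_\rho(x,z)\le2\delta\}.$$
Take $3\delta<\min\{1,cs^k\}$, then $\varepsilon R^{2k}<\delta/2$, and then $\rho$ small. From (5), (8) and (9) we obtain
$$S(\delta)\subseteq L\subseteq S(3\delta).\tag{10}$$
By (9) and the choice of $B$, every point of $L$ satisfies $\|x\|<R$ and $z\in\operatorname{int}B$. Thus $L$ is a compact, relatively open part of a level set of $G_\rho$ on the half-space $\langle x,y\rangle\le s$. The zero set of $G_\rho$ in $L$ is $\{0\}\times Z(0,\rho y)$. Lemmas 4.2 and 4.3 show that $L$ is eventually acyclic.

Apply Hardt's triviality theorem [12, Section 9.3] to the semialgebraic map
$$D\times(0,1)^2\to\mathbb R^3,\qquad(x,z,\varepsilon,\rho)\mapsto(P(x,z),\varepsilon,\rho).$$
There is a nonzero polynomial $f_0(\theta,\varepsilon,\rho)$ such that this map is topologically trivial over every segment on which $f_0\ne0$. Take the lowest nonzero coefficient of $f_0$ with respect to $\rho$, and then with respect to $\varepsilon$. The resulting polynomial in $\theta$ has no small positive roots. Hence $f_0$ eventually has no zero on $[\delta,3\delta]\times\{(\varepsilon,\rho)\}$.

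Triviality over this segment gives a retraction of $S(3\delta)$ onto $S(\delta)$. By (10), $S(\delta)$ is then a retract of $L$, so it is acyclic. This completes the proof of (7).

*Step 4: Summation over signs.* Take the lowest nonzero coefficient of $f_j$ with respect to $\rho$, and then with respect to $\varepsilon$. Write the lowest term of the result in $\theta$ as $\theta^{\nu_j}h_j(y,s)$.

Choose $(\bar y,\bar s)>0$ at which, in every $h_j$, one monomial exceeds the sum of the others in absolute value. For example, take $(t^N,t^{N^2},\ldots,t^{N^{n+1}})$, with $N$ larger than all degrees and $t>0$ small. For $\sigma\in\{-1,1\}^{n+2}$, evaluate (6) at
$$y=(\sigma_1\bar y_1,\ldots,\sigma_n\bar y_n),\qquad s=\sigma_{n+1}\bar s,\qquad\theta=\sigma_{n+2}\delta.$$
Eventually each $\operatorname{sgn}f_j$ is, up to a fixed sign, a monomial in $\sigma$. Its sum over all $\sigma$ is therefore $0$ or $\pm2^{n+2}$. By (7), the left-hand sides of (6) add up to $2^{m+2}$. Thus $2^{n+2}$ divides $2^{m+2}$, which gives $m\ge n$. This contradiction proves the first assertion.

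For the second assertion, take a nonempty relatively open set $U$ of nondegenerate points that contains no growth point of order $k$. By Lemma 2.3, $U\cap\Gamma_k(M)$ is meager. Since $\Gamma_k(M)$ is semialgebraic, it is nowhere dense in $U$. So $U\setminus\Gamma_k(M)$ contains a nonempty relatively open set. Its image under $(x,y)\mapsto y-Mx$ is the required set of vectors $q$. □

The summation in Step 4 is the classical fan argument of real algebraic geometry, by which one shows that the open orthant in $\mathbb R^N$ needs $N$ strict inequalities; see [12, 14]. Treating $s$ and $\theta$ as variables recovers the two factors of $2$ lost in Lemma 4.1, and this makes the bound exact.

# 5. A merit function with n auxiliary variables

We now show that the condition $m<n$ cannot be relaxed. Let $\alpha(t)=0$ for $t\le0$. For $t>0$, let either
$$\alpha(t)=t^{k+1}\quad(k\ge2)\qquad\text{or}\qquad\alpha(t)=t^2e^{-1/t}.$$
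Put $\omega(t):=\sqrt{1+t^2}-t$, so that $\omega>0$ and $\omega'<0$. With $u:=a-\alpha(t)$ and $v:=b-\alpha(-t)$, define
$$\phi(a,b,t):=u^2+v^2+\omega(t)\alpha(u)+\omega(-t)\alpha(v)+\alpha(ab)+\alpha(\phi_{FB}(a,b))\tag{11}$$
and
$$G(x,y,z):=\sum_{i=1}^n\phi(x_i,y_i,z_i).\tag{12}$$

The first two terms of (11) form the squared residual of Stein's lifting [8]. The last two form an NCP-function in the class of [5]. The residual alone has a vanishing $t$-derivative at $t=0$ for all $(a,b)$. The two middle terms remove these critical points whenever $a$ and $b$ have opposite signs or exactly one of them is positive.

The function $\phi$ vanishes exactly when $u=v=0$, and it is coercive in $t$. So $G$ is a kernel, and each $Z(w)$ with $w\in\Gamma$ is a single point. Since $\min\{\alpha(t),\alpha(-t)\}=0$, we also have
$$\min\{a,b\}^2\le u^2+v^2\le\phi(a,b,t).\tag{13}$$

For the first choice of $\alpha$, the kernel is semialgebraic and $C^k$. For the second, it is $C^\infty$. Only the term $\alpha\circ\phi_{FB}$ at the origin needs checking. In the first case it is positively homogeneous of degree $k+1$. In the second case all its derivatives are $O(\|(a,b)\|^N)$ for every $N$.

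**Lemma 5.1** *If $\phi>0$ and $\phi_t=0$ at a point, then $\phi_a\phi_b>0$ there.*

**Proof.** Put $A(a,t):=u^2+\omega(t)\alpha(u)$, so that the first four terms of (11) are $A(a,t)+A(b,-t)$. Then
$$A_a=2u+\omega(t)\alpha'(u),\qquad A_t=-\alpha'(t)A_a+\omega'(t)\alpha(u).$$
Thus $A_a$ has the sign of $u$. Moreover, $A_t<0$ if $u>0$, and $A_t=-2u\alpha'(t)\ge0$ if $u\le0$. The equation $\phi_t=0$ reads $A_t(a,t)=A_t(b,-t)$. Hence $u$ and $v$ are both positive or both nonpositive.

If $u,v>0$, then $a,b>0$. The last term of (11) vanishes nearby, and $\phi_a,\phi_b>0$.

Let $u,v\le0$. By symmetry assume $t\ge0$. Then $v=b$ and $u\alpha'(t)=0$. If $t>0$, then $u=0$, and $\phi>0$ forces $b<0$. If $t=0$, then $(a,b)=(u,v)$ is nonpositive and nonzero. In both cases $\min\{a,b\}<0$. Hence $\phi_{FB}(a,b)>0$, and both partial derivatives of $\phi_{FB}$ are negative. Also, $\alpha'(ab)\ne0$ only if $a,b<0$. It follows that $\phi_a,\phi_b<0$. □

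**Theorem 5.1** *Let $g$ be the merit function of the kernel (12), and let $F$ be continuous.*

**(a)** *If $F$ is $C^1$, $(x,z)$ is a stationary point of $g$, and $F'(x)$ is a $P_0$-matrix, then $g(x,z)=0$.*

**(b)** *If $F$ is monotone and $F(\hat x)>0$ for some $\hat x>0$, then $g$ has bounded level sets.*

**(c)** *If $F$ is a uniform $P$-function with solution $x^*$, then there is a $\tau>0$ such that $\|x-x^*\|^2\le\tau g(x,z)^{1/2}$ for all $(x,z)$. In particular, $g$ has bounded level sets.*

**(d)** *If $F(x)=Mx+q$ with a $P$-matrix $M$, then $\|x-x^*\|^2\le C_M^2\,g(x,z)$ for all $(x,z)$.*

**(e)** *Let $F$ be $C^2$, let $x^*$ be a nondegenerate solution, and let $J=\{i\mid x_i^*>0\}$. If $F'(x^*)_{JJ}$ is nonsingular, then $\nabla^2g$ is positive definite at the unique zero $(x^*,z^*)$ over $x^*$.*

**Proof.** **(a)** We follow the usual argument for $P_0$-matrices [3]. Let $\xi_i$ and $\eta_i$ be the values of $\phi_a$ and $\phi_b$ at $(x_i,F_i(x),z_i)$. By Lemma 5.1, $\xi_i\eta_i>0$ if the $i$th term of $g$ is positive. Otherwise $\xi_i=\eta_i=0$. If $g(x,z)>0$, then $\eta\ne0$, and the $P_0$-property gives an index $i$ with $\eta_i\ne0$ and $\eta_i(F'(x)^T\eta)_i\ge0$. This contradicts the stationarity equation $\xi+F'(x)^T\eta=0$.

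**(b)** The last two terms of (11) define a merit function of the form studied in [5], with coercive component functions. By [5, Theorem 4.1], its level sets are bounded for strictly feasible monotone problems. Hence $x$ is bounded on each level set of $g$, and coercivity then bounds $z$.

**(c)** The proof of [5, Theorem 3.1] gives
$$\|x-x^*\|^2\le\tau_0\sum_i\big([x_iF_i(x)]_++[-x_i]_++[-F_i(x)]_+\big).\tag{14}$$
By (13), the negative parts are at most $g^{1/2}$. Also $[t]_+\le1+2\alpha(t)^{1/2}$ for all $t$. Thus $\|x-x^*\|^2\le C(1+g^{1/2})$, which proves the bound where $g\ge1$.

Where $g\le1$, the same estimate shows that $x$ and $F(x)$ are bounded. There $|x_iF_i(x)|\le C'|\min\{x_i,F_i(x)\}|\le C'g^{1/2}$, and (14) gives the bound again. Coercivity in $z$ then gives bounded level sets.

**(d)** Combine (2) and (13).

**(e)** Since $\alpha(t)=o(t^2)$ at zero, only $u^2+v^2$ contributes to the Hessian. With $M=F'(x^*)$, its value in the direction $(h,\zeta)$ is
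$$2\sum_i\Big[\big(h_i-\alpha'(z_i^*)\zeta_i\big)^2+\big((Mh)_i+\alpha'(-z_i^*)\zeta_i\big)^2\Big].$$
By nondegeneracy, $z_i^*>0$ for $i\in J$ and $z_i^*<0$ otherwise. If the sum vanishes, then $h_i=0$ for $i\notin J$ and $(Mh)_J=0$. Hence $h=0$, and then $\zeta=0$. □

**Corollary 5.1** *Statement (1) holds for all $n\ge1$, $m\ge0$ and $k\ge2$.*

**Proof.** A local error bound of one order implies those of all larger orders.

Let $m<n$. Theorem 4.1 excludes $p\le k$. For $p>k$, choose a rational $p'\in(k,p]$ and take $g^{p'}_{FB}(x)+\|z\|^2$. Its kernel is semialgebraic and $C^k$, and it satisfies (A.2) and (A.3) by [5, Corollary 5.1 and Theorem 3.1]. Near $(a^0,0)$ with $a^0>0$, we have
$$[ab]_+^{p'}+[\phi_{FB}(a,b)]_+^{p'}\ge c\,|b|^{p'}.$$
By symmetry, every nondegenerate point is a growth point of order $p'$, and (2) gives the error bound.

Let $m\ge n$. Take (12) with $\alpha(t)=[t]_+^{k+1}$ and add the squares of the unused variables. By Theorem 5.1(a), (c) and (d), this attains $p=2$. No smaller order is possible, since a $C^2$ merit function satisfies $g(x,z^*)=O(\|x-x^*\|^2)$ at each zero $(x^*,z^*)$. □

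# 6. Final remarks

Within the class considered in (1), the growth lost by $g^p_{FB}$ cannot be recovered by other component functions, by giving up decomposability, or by adding fewer than $n$ variables. With $n$ additional variables, one $C^\infty$ kernel combines stationarity, level set and global error bound properties of the kind proved in [5] with positive definite Hessians under the regularity condition of Theorem 5.1(e). By Corollary 3.1, no $C^2$ kernel with fewer auxiliary variables can do so.

The lower bounds concern unconstrained reformulations in which $F$ enters only through the value $F(x)$. They do not cover formulas that use derivatives or several evaluations of $F$. Semialgebraicity is not needed in Theorem 3.1, which covers $m=0$ and also $k=2$. We do not know whether it can be removed from (1) when $0<m<n$ and $k\ge3$.

# References

[1] Cottle, R.W., Pang, J.-S., and Stone, R.E., *The Linear Complementarity Problem,* Academic Press, 1992.

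[2] Fischer, A., *A Special Newton-Type Optimization Method,* Optimization, Vol. 24, pp. 269–284, 1992.

[3] Facchinei, F., and Soares, J., *A New Merit Function for Nonlinear Complementarity Problems and a Related Algorithm,* SIAM Journal on Optimization, Vol. 7, pp. 225–247, 1997.

[4] Kanzow, C., *Nonlinear Complementarity as Unconstrained Optimization,* Journal of Optimization Theory and Applications, Vol. 88, pp. 139–155, 1996.

[5] Kanzow, C., Yamashita, N., and Fukushima, M., *New NCP-Functions and Their Properties,* Journal of Optimization Theory and Applications, Vol. 94, pp. 115–135, 1997. (Numbering follows the preprint of February 9, 1996.)

[6] Luo, Z.-Q., and Tseng, P., *A New Class of Merit Functions for the Nonlinear Complementarity Problem,* Complementarity and Variational Problems: State of the Art, Edited by M.C. Ferris and J.-S. Pang, SIAM, pp. 204–225, 1997.

[7] Kanzow, C., and Kleinmichel, H., *A Class of Newton-Type Methods for Equality and Inequality Constrained Optimization,* Optimization Methods and Software, Vol. 5, pp. 173–198, 1995.

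[8] Stein, O., *Lifting Mathematical Programs with Complementarity Constraints,* Mathematical Programming, Vol. 131, pp. 71–94, 2012.

[9] Izmailov, A.F., Pogosyan, A.L., and Solodov, M.V., *Semismooth Newton Method for the Lifted Reformulation of Mathematical Programs with Complementarity Constraints,* Computational Optimization and Applications, Vol. 51, pp. 199–221, 2012.

[10] Levin, E., Kileel, J., and Boumal, N., *The Effect of Smooth Parametrizations on Nonconvex Optimization Landscapes,* arXiv:2207.03512, version of March 2024.

[11] Mathias, R., and Pang, J.-S., *Error Bounds for the Linear Complementarity Problem with a P-Matrix,* Linear Algebra and Its Applications, Vol. 132, pp. 123–136, 1990.

[12] Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry,* Springer, 1998.

[13] Parusiński, A., and Szafraniec, Z., *Algebraically Constructible Functions and Signs of Polynomials,* Manuscripta Mathematica, Vol. 93, pp. 443–456, 1997.

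[14] McCrory, C., and Parusiński, A., *Algebraically Constructible Functions,* Annales Scientifiques de l'École Normale Supérieure, Vol. 30, pp. 527–552, 1997.
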